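# Checking Blamelessness: Certificates of Originality for Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the user of a generative model make sure that an output copies none of the $N$ works under copyright, without seeing any of them? Cohen's clean-room guarantee needs differentially private training, a dataset deduplicated by legal standards, and a *blameless* user, a condition he leaves with no means of verification. We show that a user can enforce blamelessness by a check, provided substantial similarity implies closeness in a known metric. A user who runs the check needs neither of the other two conditions.

Our main theorem covers metrics with short sketches, including Hamming distance, Jaccard distance and the angle between embeddings. Take a random $O(\log(N/\kappa))$-bit sketch of the output, and have the model re-create the work from it a constant number of times. With probability $1-\kappa$, the spread of the re-creations gives a lower bound on the output's distance from all $N$ works. With exact conditional sampling this bound is optimal for every model: some set of $\mathrm{poly}(N/\kappa)$ works attains it up to an arbitrarily small additive error. Filtering by the check leaves log-loss essentially unchanged on any sufficiently original source. For arbitrary metrics we give a second certificate, based on reversible revision. Lower bounds show that, with either sketches or conditional sampling taken away, an optimal certificate costs $N^{\Omega(1)}$ queries.

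## 1 Introduction

A novelist asks a generative model for a chapter and likes what comes back. She does not know what the model was trained on, and she cannot read every book in print. **Is there a test, using only the model, that tells her the chapter is not a copy?**

The theory of provable copyright protection has proceeded without such a test. Near access-freeness [VKB23] compares the model to one trained without the protected work. Cohen [Coh25] showed that this does not prevent copying, and proposed clean-room protection in its place. His theorem has three hypotheses:

- Training is differentially private.
- The dataset is *golden*: no two items derive from the same in-copyright work.
- The user is *$\beta$-blameless*: she would copy a work with probability at most $\beta$ if the model had been trained without it.

The resulting risk is at least $\beta$ times the number of works behind the dataset. Cohen considers golden data unattainable for foundation models. He identifies blamelessness as the central difficulty, since he sees no way for even the user to verify it, and he takes its feasibility as a postulate.

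We give the missing test. It rests on a simple asymmetry. Copyrighted works exist before the model tosses its coins, so an output that depends strongly enough on those coins is unlikely to be near any of them. The difficulty is to establish this for one output, against all $N$ works, at a cost far below $N$.

**Our contributions.**

1. **We define certificates of originality and show that they yield blameless copyright protection for every training algorithm and every dataset** (Section 3). A certificate is a number $\rho$ that lower-bounds the output's distance from all protected works. The guarantee survives unlimited adaptive prompting.

2. **We prove that black-box access cannot give good certificates for all models** (Section 4). Next-token probabilities alone require $\Omega(\sqrt N)$ queries. A black-box metric requires $\Omega(N)$ comparisons.

3. **We construct a certificate that is sound and optimal for every model** (Theorem 5.2, our main result). For every set $\mathcal C$ of $N$ works, and for some set $\mathcal L$ of $\mathrm{poly}(N/\kappa)$ works, the output $z$ satisfies
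$$d(z,\mathcal L)-4\varepsilon\ \le\ \rho\ \le\ d(z,\mathcal C)$$
with high probability. The number of conditional samples is independent of $N$ and of the risk $\kappa$. Soundness holds even when the conditional sampler is inaccurate.

4. **We show that this protection costs almost no accuracy** (Theorem 5.5). Filtering any model, however much it has memorized, barely changes its log-loss on a source that is itself original.

5. **We give a certificate that is sound for every metric** (Section 6). It uses a reversible process of revisions and assumes nothing about mixing. It also applies to a user who starts from her own draft and has unknown preferences for works she has seen.

These results have a price. Cohen never evaluates substantial similarity, whereas we need a computable metric that bounds it. We also protect only users who run the check. We do not stop other users from extracting training data.

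**A reader's guide.** Sections 2 and 3 are needed throughout. The main theorem is in Section 5. Sections 4 and 6 can be read independently of it. Section 7 discusses practice and open problems, and longer proofs are in the appendices.

**Related work.** The guarantees of [VKB23, Coh25] are relative to a model trained without the protected work. So is the recent selection guarantee of Vijayavallabh [Vij26], who audits the reference model by sampling, using about $1/\alpha$ draws to bound a probability by $\alpha$. Lee, Fang and Chang [LFC26] study proofs of authorship and reduce a similar cost to $\mathrm{polylog}(1/\alpha)$ under a distributional assumption. Our soundness theorems need neither a reference model nor an assumption on the output distribution.

Data-copying tests [MCD20, BDC23] use the training set. Repeated generation has been used without it: to estimate support size [ARZ18], to find memorized images [CHN+23], and to score originality by average distance to other samples [CS24]. Inpainting is also used as an attack in [CHN+23]. To our knowledge, no earlier method certifies distance from an unknown set of works, for all models, at polylogarithmic cost.

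Several of our tools are borrowed. Hashing to prove that a set is large goes back to [GS86], and the power of conditional samples to [CFGM13, CRS15]. Our optimality proof uses the connection between one-way communication and learning [KNR99], in the information-theoretic style of [XR17]. Section 6 builds on the Varopoulos–Carne principle that a fast reversible walk must spread out [Var85, Car85]. Its key lemma is a multiplicative form of the forward–backward martingale method [LZ88, NPSS06]. Significance tests from reversible chains appear in [BC89, CFP17].

### 1.1 Scope

We prove statements about distances between works. Whether a given metric captures a court's view is a legal question that we do not address. Neither do we address whether the training itself was lawful. "Original" here means far from existing works, which is a stronger demand than the legal one.

### 1.2 Notation

$\mathcal W$ is a finite set of works. A model assigns to each prompt $x$ a distribution $p(\cdot|x)$ on $\mathcal W$, written $p$ when the prompt is fixed. A *library* is a nonempty subset of $\mathcal W$. The in-copyright works form an unknown library $\mathcal C$ of size at most $N$. Some such bound is necessary, since every output infringes when $\mathcal C=\mathcal W$.

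As in [Coh25], $\tau(\cdot\,;\mathsf{aux})$ is the distribution of a user's final output when she has side information $\mathsf{aux}$ and a model $p\gets\mathsf{Train}(D)$. She may output $\bot$, which infringes nothing.

Divergences and mutual information are in nats. The Donsker–Varadhan inequality, applied to the indicator of an event $E$, gives
$$\mathbb P(E)\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\bigl(1+(e-1)\mathbb Q(E)\bigr)\le \mathrm{KL}(\mathbb P\|\mathbb Q)+2\,\mathbb Q(E).\tag{1}$$

## 2 The interface with copyright law

Let $\mathsf{SubSim}(c)$ be the set of works substantially similar to $c$, and let $\mathsf{SubSim}(\mathcal C)$ be the union over $c\in\mathcal C$. The law determines these sets. We need only an outer bound on them.

**Assumption 2.1.** There are a pseudometric $d$ on $\mathcal W$ and a radius $r_0$ such that $d(z,c)\le r_0$ whenever $z\in\mathsf{SubSim}(c)$.

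The converse is not required, and distinct works may be at distance zero. Write $d(z,\mathcal C)=\min_{c\in\mathcal C}d(z,c)$. The *radius* of a set of works $S$ is
$$\mathrm{rad}(S)=\min_{c\in\mathcal W}\max_{z\in S}d(z,c).$$

**Remark 2.2 (Excerpts).** A long work can infringe through one passage. To cover this, regard each window of the output as a work, and let the library contain all excerpts of protected works. Then apply our results to each window and take a union bound. The extra factors appear inside a logarithm.

## 3 Certificates make users blameless

**Definition 3.1 (Sound certifier).** A *certifier* is a randomized algorithm with access to the model and the metric, but not to the dataset or the library. Given a prompt $x$ and a generation $z\sim p(\cdot|x)$, it outputs a number $\rho$. It is *$(N,\kappa)$-sound* if for every model, every prompt and every library with $|\mathcal C|\le N$,
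$$\Pr[\rho>d(z,\mathcal C)]\le\kappa .$$
The probability is over the generation and the certifier's coins.

The definition covers models that have memorized $\mathcal C$ and prompts that quote from it. In those cases the certifier must report a small number.

**Definition 3.2 (Careful user).** An *$(N,\kappa)$-careful* user may interact with the model in any way. Before making a query, she may declare that its answer will be a *candidate*. On the $j$th candidate $z_j$ she runs an $(N,\kappa/(j(j+1)))$-sound certifier once, obtaining $\rho_j$. Her final output is either $\bot$ or a work $w$ with $d(w,z_j)<\rho_j-r_0$ for some $j$.

She may therefore retry without limit, submit her own drafts for rewriting, choose her favorite candidate, and edit it within its margin. She can tell whether she has been careful from her own log.

**Theorem 3.3.** *For every training algorithm, dataset, $\mathsf{aux}$ and library with $|\mathcal C|\le N$, every $(N,\kappa)$-careful user satisfies*
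$$\tau(\mathsf{SubSim}(\mathcal C);\mathsf{aux})\le\kappa .$$
*In particular, she is $\kappa$-blameless in the sense of [Coh25].*

*Proof.* Condition on the model and on everything up to the choice of the $j$th candidate's prompt. By soundness, $\rho_j>d(z_j,\mathcal C)$ has probability at most $\kappa/(j(j+1))$. These bounds sum to $\kappa$. If none of these events occurs, an output $w\ne\bot$ satisfies
$$d(w,\mathcal C)\ge d(z_j,\mathcal C)-d(w,z_j)>r_0 .$$
Blamelessness asks for the same bound, on a subset of $\mathcal C$, after a work and its derivatives are removed from the dataset. This is a special case, since the dataset was arbitrary. ∎

A certifier that always reports $0$ is sound, so we need a second goal.

**Desideratum.** *A certifier should report nearly the largest number that soundness allows, at a cost polylogarithmic in $N/\kappa$.*

## 4 Black-box access is not enough

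Two natural forms of access cannot meet this goal. Proofs are in Appendix A.

A certifier has *left-to-right access* if each query is a prefix and each answer is the model's distribution for the next symbol. This suffices to sample from the model and to compute its probabilities.

**Theorem 4.1.** *Let $d$ be normalized Hamming distance on $\{0,1\}^m$, where $m$ is a sufficiently large multiple of $10$. For every $(N,\kappa)$-sound certifier making at most $Q$ left-to-right queries, there is a model under which every ball of radius $0.3$ has probability at most $2^{1-m/40}$, and yet*
$$\Pr[\rho>0.1]\le 2\kappa+(Q+1)^2/N .$$

**Theorem 4.2.** *Suppose a certifier is $(N,\kappa)$-sound for every pseudometric and makes at most $Q$ distance queries. It may know the model completely. If all distinct works are at distance $1$, then $\Pr[\rho>0]\le\kappa+Q/N$, even for the uniform distribution on an arbitrarily large $\mathcal W$.*

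An optimal certifier must therefore use some structure of the metric, and must be able to condition the model on that structure.

## 5 Re-creation gives an optimal certificate

### 5.1 Observers

Imagine a reader who takes brief notes on one work, is later shown a second, and judges their distance from the notes. This is a one-way sketch of the metric.

**Definition 5.1 (Observer).** A *$(b,\varepsilon,\eta)$-observer* consists of a random seed $\omega$, a map $\mathsf{note}_\omega$ from $\mathcal W$ to a set of at most $2^b$ notes, and a real-valued map $\mathsf{est}_\omega$. The seed *errs on* $(w,c)$ if
$$\bigl|\mathsf{est}_\omega(\mathsf{note}_\omega(w),c)-d(w,c)\bigr|>\varepsilon .$$
For every fixed pair $(w,c)$, the seed must err with probability at most $\eta$.

By Hoeffding's inequality, the median of $k=\lceil18\ln(1/\eta)\rceil$ copies of a $(b,\varepsilon,1/3)$-observer is a $(kb,\varepsilon,\eta)$-observer. Standard similarity measures have observers with error $1/3$ whose notes consist of $\lceil\varepsilon^{-2}\rceil$ independent samples, however long the work is.

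| Metric | One sample |
|---|---|
| Normalized Hamming distance | The token at a random position |
| Jaccard distance between sets of word sequences | A MinHash value [Bro97] |
| Angle between embeddings, divided by $\pi$ | The sign of a random projection [Cha02] |

An *infiller* is any family of distributions $q(\cdot|\omega,y)$ on $\mathcal W$, indexed by seeds and notes. It is *exact* if $q(\cdot|\omega,y)$ is $p$ conditioned on $\mathsf{note}_\omega=y$. For Hamming distance this is inpainting: fix a few tokens and generate the rest.

### 5.2 The main theorem

**Algorithm 1: Recreate.** The parameters are an observer, an infiller $q$, an integer $n$ and a tolerance $\Lambda\ge0$. The input is a generation $z_0$.

1. Draw a fresh seed $\omega$ and set $y=\mathsf{note}_\omega(z_0)$.
2. Draw $z_1,\dots,z_n$ independently from $q(\cdot|\omega,y)$.
3. *Keep* $z_j$ if $\mathsf{note}_\omega(z_j)=y$ and
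$$p(z_0)\,q(z_j|\omega,y)\le e^{\Lambda}\,p(z_j)\,q(z_0|\omega,y).$$
4. Let $S$ consist of $z_0$ and the kept works. Output $\rho=\mathrm{rad}(S)-2\varepsilon$.

Step 3 tests the Metropolis–Hastings ratio [Has70]. An exact infiller always passes it, so in that case the step can be skipped and we can take $\Lambda=0$.

**Theorem 5.2.** *Suppose $d$ has a $(b,\varepsilon,1/3)$-observer with $b\ge1$. Fix $N\ge1$, $\Lambda\ge0$ and $\kappa,\gamma\in(0,1/2]$. Set*
$$\ell^*=b\Bigl\lceil18\ln\frac{12}{\gamma}\Bigr\rceil,\qquad n=\Bigl\lceil\frac{4\ell^*}{\gamma}\Bigr\rceil,\qquad \eta=\frac{\kappa}{N(1+ne^\Lambda)},\qquad \ell=b\Bigl\lceil18\ln\frac1\eta\Bigr\rceil .$$
*Run Recreate with an $(\ell,\varepsilon,\eta)$-observer. For every model and prompt, the following hold.*

**(a) Soundness.** *With any infiller, and for every library with $|\mathcal C|\le N$,*
$$\Pr[\rho\le d(z_0,\mathcal C)]\ge1-\kappa .$$

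**(b) Tightness.** *With the exact infiller, there is a fixed library $\mathcal L$ of size at most $N'=\lceil2/\gamma\rceil\,2^{\ell+\ell^*}$ such that*
$$\Pr[\rho\ge d(z_0,\mathcal L)-4\varepsilon]\ge1-\gamma .$$

The number $n$ of re-creations does not depend on $N$ or $\kappa$. For $\Lambda=0$ we have $N'=(bN/(\kappa\gamma))^{O(b)}$.

*Proof of (a).* Fix $c\in\mathcal C$. Since $\omega$ is independent of $z_0$, it errs on $(z_0,c)$ with probability at most $\eta$.

The re-creations do depend on $\omega$, but Step 3 limits that dependence. Fix $\omega$ and a work $w'$, and let $y'=\mathsf{note}_\omega(w')$. Summing over the values $w$ of $z_0$ for which $w'$ would be kept,
$$\Pr[z_j=w'\text{ and }z_j\text{ is kept}\mid\omega]=\sum_w p(w)\,q(w'|\omega,y')\le e^\Lambda p(w')\sum_w q(w|\omega,y')\le e^\Lambda p(w').$$
Hence the probability that $z_j$ is kept and $\omega$ errs on $(z_j,c)$ is at most
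$$e^\Lambda\sum_{w'}p(w')\Pr[\omega\text{ errs on }(w',c)]\le e^\Lambda\eta .$$

By a union bound, with probability at least $1-N(1+ne^\Lambda)\eta=1-\kappa$, the seed errs on no pair in $S\times\mathcal C$. All works in $S$ have note $y$. So for $z\in S$ and $c\in\mathcal C$,
$$d(z,c)\le\mathsf{est}_\omega(y,c)+\varepsilon\le d(z_0,c)+2\varepsilon .$$
Using $c$ as a center gives $\mathrm{rad}(S)\le d(z_0,c)+2\varepsilon$. ∎

Part (b) is proved in Appendix B. The center of $S$ is close to $z_0$, but it depends on $z_0$ and so cannot be placed in a library in advance. We apply an observer a second time, now to the center. Its short note carries little information about any one of the $n+1$ exchangeable works. The center can therefore be replaced by a stand-in determined by the two notes.

**Corollary 5.3 (Optimality for every model).** *Fix a model and prompt, and let $\rho$ be the output of Recreate with the exact infiller. Let $\rho'$ come from any procedure that is $(N',\kappa')$-sound for this model and prompt, even one with unlimited time and full knowledge of $p$. On the same generation,*
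$$\Pr[\rho'>\rho+4\varepsilon]\le\gamma+\kappa' .$$

*Proof.* Except with this probability, $\rho'\le d(z_0,\mathcal L)\le\rho+4\varepsilon$. ∎

Replacing $\mathrm{rad}(S)$ by any lower bound preserves soundness. Half the diameter of $S$ is such a bound. It needs only pairwise comparisons and is at least $\mathrm{rad}(S)/2$.

**Example 5.4 (Concrete parameters).** A single threshold permits much better constants. Under Hamming distance, fix the tokens at $k=310$ independent random positions and draw one exact re-creation $z_1$. Accept if $d(z_0,z_1)>0.7$.

If we accept and $d(z_0,c)\le0.1$, then $d(z_1,c)>0.6$. Yet both works disagree with $c$ on the same fraction of the fixed positions, and each work, taken alone, is independent of those positions. That fraction is either at least $0.32$ or below it. Chernoff's bound limits the two cases to probabilities $e^{-0.18k}$ and $e^{-0.159k}$. So against $N=10^{12}$ works, the probability of accepting an output that agrees with one of them in at least 90% of positions is below $10^{-9}$.

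### 5.3 Protection costs almost no accuracy

A provider can apply the check to every response. Define the *filtered model* $\bar p$ as follows. Draw $z_0\sim p$ and run Recreate with the exact infiller. If $\rho>r_0$, release $z_0$. Otherwise release it with probability $\kappa$, and return $\bot$ with the remaining probability.

**Theorem 5.5.** *For every model and prompt, and every library with $|\mathcal C|\le N$, we have $\bar p(\mathsf{SubSim}(\mathcal C))\le2\kappa$. Moreover, let $\mu$ be any distribution that gives mass at most $\alpha$ to every ball of radius $2r_0+4\varepsilon$. Then*
$$\mathrm{KL}(\mu\|\bar p)\le \mathrm{KL}(\mu\|p)+2^{\ell}\alpha\ln(1/\kappa).$$

Here $\mu$ is the true source that the model is meant to imitate. Nothing is assumed about $p$. The factor $2^\ell$ is polynomial in $N/\kappa$ and, for the metrics above, does not grow with the length of the work. The loss is therefore negligible for long works whenever $\alpha$ decays exponentially with length. Some condition on $\mu$ is unavoidable, since an accurate model of a source that copies must also copy.

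*Proof.* The first claim follows from soundness. For the second, we may assume $\mathrm{KL}(\mu\|p)<\infty$. Let $a(z)$ be the probability that $\rho>r_0$ on input $z$. By the weighted AM–GM inequality,
$$\bar p(z)=p(z)\bigl(a(z)+(1-a(z))\kappa\bigr)\ge p(z)\,\kappa^{1-a(z)} .$$
It remains to show that $\mathbb E_{z\sim\mu}[1-a(z)]\le2^\ell\alpha$.

If $\rho\le r_0$, then $d(z_0,z_1)\le2\,\mathrm{rad}(S)\le 2r_0+4\varepsilon$. For $z_0\sim\mu$ and fixed $\omega$, this has probability
$$\sum_y\sum_{w'}q(w'|\omega,y)\;\mu\{w:\mathsf{note}_\omega(w)=y,\ d(w,w')\le2r_0+4\varepsilon\}\ \le\ 2^\ell\alpha .\tag{2}$$
∎

**Remark 5.6 (Inexact infillers).** Inequality (2) holds for every infiller. So on an original source, the only further way to fail is for Step 3 to discard $z_1$. Suppose $z_0\sim p$, and the two KL divergences between $q$ and the exact infiller sum to at most $J$ on average over $(\omega,y)$. The logarithm of the ratio tested in Step 3 is then a log-likelihood ratio with mean at most $J$, and its negative part has mean at most $1$. By Markov's inequality, $z_1$ is discarded with probability at most $(J+1)/\Lambda$. Taking $\Lambda=(J+1)/\gamma$ makes this at most $\gamma$ and lengthens the note by $O(b\Lambda)$ bits.

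## 6 Revision gives a certificate for every metric

Some metrics have no known short observer, and some models cannot infill. Section 4 rules out a certifier that is optimal on all of them. We can still give one that is always sound, and that is informative whenever many small revisions add up to a large change.

### 6.1 Reversible revision cannot quickly leave a copy

A *revision process* consists of a finite state space, a distribution $\pi$ on it, a map $f$ from states to works, and a Markov kernel $P$ satisfying
$$\pi(s)P(s,s')=\pi(s')P(s',s).$$
We discard states with $\pi(s)=0$. The generation is $f(s_0)$ for $s_0\sim\pi$.

For a language model, take the states to be texts and $\pi=p$, and resample one random token given the others. This needs only the model's probabilities.

**Algorithm 2: Revise.** The parameters are an integer $T\ge1$ and reals $\lambda,h>0$.

1. Run the chain from $s_0$ for $T$ steps, and let $z_t=f(s_t)$.
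2. Compute $\Delta=d(z_0,z_T)$ and $V=\sum_{t=1}^T d(z_{t-1},z_t)^2$.
3. Output $\rho=\frac12\bigl(\Delta-\lambda V/2-h/\lambda\bigr)$.

The certified work is the unrevised $z_0$.

**Theorem 6.1.** *For every pseudometric and every revision process, Revise with $h=\ln(N/\kappa)$ is $(N,\kappa)$-sound.*

*Proof.* For each $c\in\mathcal C$, apply Lemma 6.2 below to $F_c(s)=\lambda\,d(f(s),c)$. By Markov's inequality and a union bound, with probability at least $1-\kappa$ we have $\mathcal E(F_c)<e^h$ for all $c$. The triangle inequality bounds the sum of the squared increments of $F_c$ by $\lambda^2V$. Hence
$$d(z_T,c)-d(z_0,c)<\lambda V/2+h/\lambda .$$
Combining this with $\Delta\le d(z_0,c)+d(z_T,c)$ gives $\rho<d(z_0,c)$. ∎

**Lemma 6.2.** *Let $s_0,\dots,s_T$ be a stationary reversible chain. For a real function $F$ on states, set*
$$\mathcal E(F)=\exp\Bigl(F(s_T)-F(s_0)-\tfrac12\sum_{t=1}^T\bigl(F(s_t)-F(s_{t-1})\bigr)^2\Bigr).$$
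*Then $\mathbb E\,\mathcal E(F)\le1$. Moreover, $\mathcal E(F)\le\sqrt{M^{\to}M^{\gets}}$ for nonnegative functions of the path satisfying $\mathbb E[M^\to\mid s_0]\le2$ and $\mathbb E[M^\gets\mid s_T]\le2$.*

*Proof.* Let $a(s,s')=\tanh(F(s')-F(s))$ and $g(s)=\sum_{s'}P(s,s')a(s,s')$. Then $|g|<1$. Since $a$ is antisymmetric, reversibility gives $\mathbb E_\pi g=0$.

Using $1+\tanh x=e^x/\cosh x\ge e^{x-x^2/2}$,
$$\mathcal E(F)\le\Pi:=\prod_{t=1}^T\bigl(1+a(s_{t-1},s_t)\bigr).$$
Define
$$M^\to=\frac{\Pi}{\prod_{t=1}^{T-1}(1+g(s_t))},\qquad M^\gets=\frac{\Pi}{\prod_{t=1}^{T-1}(1-g(s_t))} .$$
Since $(1+g)(1-g)\le1$, we have $\Pi\le\sqrt{M^\to M^\gets}$.

Given $s_0,\dots,s_{t-1}$, the $t$th factor of $\Pi$ has mean $1+g(s_{t-1})$. Averaging over $s_T,s_{T-1},\dots,s_1$ in turn gives $\mathbb E[M^\to\mid s_0]=1+g(s_0)$.

The reversed path is also a chain with kernel $P$. Given $s_t,\dots,s_T$, the $t$th factor therefore has mean $1-g(s_t)$. Averaging over $s_0,\dots,s_{T-1}$ in turn gives $\mathbb E[M^\gets\mid s_T]=1-g(s_T)$.

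Finally, $\mathbb E\,\mathcal E(F)\le\frac12\mathbb E[M^\to+M^\gets]=1$. ∎

### 6.2 What revision certifies

If the chain mixes, $\Delta$ is essentially the distance between two independent generations. No sound certifier can report more, since one of the two could be the library. Mixing is not needed for a useful certificate, however.

**Proposition 6.3.** *Let $p$ be any distribution on strings of length $m$, under normalized Hamming distance. Let a step resample one uniformly random token given the rest, and let $\theta$ be the probability that a step changes the string. With $T=m$ and $\lambda=\sqrt{2hm}$,*
$$\mathbb E\rho\ge\frac{\theta}{2e}-\sqrt{\frac{h}{2m}} .$$

*Proof.* Since $V\le1/m$, we have $\rho\ge\Delta/2-\sqrt{h/(2m)}$. Let $\theta_i$ be the probability that resampling position $i$ of a draw from $p$ changes it, so that $\theta$ is the average of the $\theta_i$. Conditioned on the whole sequence of chosen positions, each $z_t$ still has law $p$. Position $i$ is chosen exactly once with probability $(1-1/m)^{m-1}\ge1/e$, and it then ends up changed with probability $\theta_i$. Thus $\mathbb E\Delta\ge\theta/e$. ∎

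A penalty of order $\sqrt{V\ln N}$ is necessary. For the uniform distribution on $\{0,1\}^m$ with the library of all $2^m$ strings, $\mathbb E\Delta$ is at least a constant and $V\ln N\le\ln2$, while the true distance is zero.

**Example 6.4 (Embeddings).** Let $d(z,c)=\|\phi(z)-\phi(c)\|$ for unit vectors $\phi$. Here $V$ is too pessimistic, because orthogonal steps give $\Delta^2=V$. Let $\sigma$ be the largest eigenvalue of the Gram matrix of the steps $\phi(z_t)-\phi(z_{t-1})$. For $T$ orthogonal steps of equal length, $\sigma=V/T$.

Apply the lemma to $F_c=-\lambda\langle\phi\circ f,\phi(c)\rangle$, whose squared increments sum to at most $\lambda^2\sigma$. With probability at least $1-\kappa$, every $c\in\mathcal C$ satisfies
$$d(z_T,c)^2-d(z_0,c)^2<\lambda\sigma+2h/\lambda .$$
Since $d(z_T,c)\ge|\Delta-d(z_0,c)|$, for $\Delta>0$ we obtain the sound certificate
$$\rho=\frac{\Delta}{2}-\frac{\lambda\sigma+2h/\lambda}{2\Delta} .$$

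**Example 6.5 (Arbitrary users).** Let the user be any algorithm that, together with the model, uses a bounded number of coins and can be replayed. Take the states to be coin sequences, let $f$ be her final output, and let a step resample one coin. Rejecting steps that move the work by more than a fixed amount preserves reversibility.

Theorem 6.1 now applies to her finished product, however she prompted, combined or decoded the responses. If she publishes only when $\rho>r_0$, she infringes with probability at most $\kappa$. This holds even for the *tainted* models of [Coh25], which lead a fixed user to reproduce training data.

### 6.3 Users with unknown influences

A human user raises two more difficulties. Her first draft is not a sample from $\pi$, and her choices may be drawn toward works she has read. A fixed draft cannot be certified, since it might belong to the library. A revised draft can.

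**Theorem 6.6.** *Start a revision process at any state $s$ with $\pi(s)\ge e^{-K}$, where $K>0$. Choose $j$ uniformly from $\{0,\dots,\lceil2K/\kappa\rceil-1\}$, run $jT$ steps, and call the result $s_0$. Then run Revise with $h=\ln(12N/\kappa)$. For every pseudometric and every library with $|\mathcal C|\le N$,*
$$\Pr[\rho>d(f(s_0),\mathcal C)]\le\kappa .$$

The proof, in Appendix C, uses the entropy-decrease argument behind locally stationary distributions [LMR+24]. The process need not come close to $\pi$, and the certifier need not know $\pi$ or $P$.

For instance, let the model propose revisions using a kernel $R$ that is reversible for $p$. Let the user move from $w$ to a proposal $w'$ with probability $v(w')/(v(w)+v(w'))$, where $v:\mathcal W\to[1,e^U]$ describes her tastes. This model of choice is used in [SG07]. For $w\ne w'$, the quantity
$$p(w)v(w)\,R(w,w')\,\frac{v(w')}{v(w)+v(w')}$$
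is symmetric, so the process is reversible for $\pi\propto pv$. The theorem applies to a first draft $w$ with $K=\ln(1/p(w))+U$. It holds for every such $v$, including one that favors protected works without her knowing it.

## 7 Discussion

### 7.1 Indemnifying certified outputs

Cohen proposes that the provider pay when a copied work appears too often in the training data. Certificates allow a different policy: the provider pays whenever a work within a certified margin is found to infringe. Under Assumption 2.1, this happens with probability at most $\kappa$ per careful user. Coverage is known before publication and does not require disclosing the dataset. The policy does require honest coins, drawn after the prompt is fixed.

### 7.2 Are certificates practical?

Soundness of Revise can be obtained from any model that exposes its probabilities or its seed. Soundness of Recreate needs either an exact infiller or probabilities from both the model and the infiller. We have not measured how large the certified distances are for deployed models. Optimality is proved only for exact infilling, which current models at best approximate. The number of revisions in Theorem 6.6 grows as $1/\kappa$, so that result is mainly of theoretical interest.

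The main assumption is the metric. A certificate for token overlap says nothing about a borrowed plot or character unless the metric reflects it. Where no trustworthy metric exists, or where extraction by other users is the concern, clean-room protection provides something that certificates do not.

Two questions remain open. Is there an optimal certificate for edit distance? And can the polynomial gap between $N$ and $N'$ be closed while the number of re-creations stays small?

## Appendix A. Proofs of the lower bounds (Section 4)

*Proof of Theorem 4.1.* For a function $G:\{0,1\}^{m/10}\to\{0,1\}^{9m/10}$, let $p_G$ output $(u,G(u))$ for uniform $u$. The generation reveals one value of $G$, and each query can be answered from at most one more. Consider two ways to draw $G$:

1. $G$ is a uniformly random function.
2. $G(u)=c_{H(u)}$, where $c_1,\dots,c_N$ are independent uniform strings and $H$ is a uniformly random function into $\{1,\dots,N\}$.

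In the second case, every output is within distance $0.1$ of the library $\{(0^{m/10},c_i)\}_{i\le N}$. Soundness gives $\Pr[\rho>0.1]\le\kappa$.

Until $H$ collides on two inspected points, the values seen in the second case are independent and uniform, as in the first. A collision has probability at most $\binom{Q+1}{2}/N$. So in the first case,
$$\Pr[\rho>0.1]\le\kappa+(Q+1)^2/(2N).\tag{3}$$

Still in the first case, fix a ball of radius $0.3$. For $(u,G(u))$ to lie in it, $G(u)$ must differ from a fixed string in at most $0.3m$ of its $0.9m$ positions. By Hoeffding's inequality this has probability at most $e^{-m/20}\le2^{-m/40}$, independently for each of the $2^{m/10}$ values of $u$.

By Hoeffding's inequality again, the ball has $p_G$-mass above $2^{1-m/40}$ with probability at most $\exp(-2^{1+m/20})$. There are $2^m$ centers. So for large $m$, with probability at least $1/2$ no ball is this heavy. Conditioning on this event at most doubles (3), and some $G$ in the event meets the doubled bound. ∎

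*Proof of Theorem 4.2.* Draw a uniformly random $H:\mathcal W\to\{1,\dots,N\}$. Let $d_H(w,w')$ be $1$ if $H(w)\ne H(w')$, and $0$ otherwise. One representative from each nonempty class forms a library at distance zero from every work. Thus $\Pr[\rho>0]\le\kappa$ under $d_H$.

Fix the generation and the certifier's coins, and consider its run under the discrete metric. Each of its at most $Q$ queries has a different answer under $d_H$ with probability at most $1/N$. If none differs, the two runs are identical. ∎

## Appendix B. Proof of Theorem 5.2(b)

With the exact infiller, all re-creations are kept. Given $(\omega,y)$, the works $z_0,\dots,z_n$ are independent and identically distributed. Let $c^*$ be a center attaining $\mathrm{rad}(S)$, chosen by a fixed rule that depends only on the set $S$.

**Step 1: a random library.** Take a second observer $(\mathsf{note}^*,\mathsf{est}^*)$ with parameters $(\ell^*,\varepsilon,\gamma/12)$ and an independent seed $\omega^*$. It is used only in the analysis. Let $y^*=\mathsf{note}^*_{\omega^*}(c^*)$.

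Given $(\omega,\omega^*)$, consider each value $(u,v)$ that $(y,y^*)$ takes with positive probability. Using fresh randomness, draw a work $c_{u,v}$ from the law of $c^*$ conditioned on $\omega$, $\omega^*$, $y=u$ and $y^*=v$. Let $\mathcal L_0$ be the set of these works.

Then $|\mathcal L_0|\le2^{\ell+\ell^*}$. Also, $\mathcal L_0$ is independent of $z_0$, because it is generated from the two seeds and fresh randomness. Put $\tilde c=c_{y,y^*}$. By construction, $\mathsf{note}^*_{\omega^*}(\tilde c)=y^*$.

**Step 2: the stand-in $\tilde c$ is close to $z_0$.** Condition on $(\omega,y)$ throughout this step.

The seed $\omega^*$ is independent of $(c^*,z_0)$. So it errs on that pair with probability at most $\gamma/12$.

Let $E$ be the event that $\omega^*$ errs on $(\tilde c,z_0)$. Let $\mathbb P$ be the joint law of $z_0$ and $(\omega^*,\tilde c)$, and let $\mathbb Q$ be the product of these two marginals. The pair $(\omega^*,\tilde c)$ has the same law as $(\omega^*,c^*)$, so its components are independent. Under $\mathbb Q$, therefore, $\omega^*$ is independent of $(\tilde c,z_0)$, and $\mathbb Q(E)\le\gamma/12$.

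Next,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=I(z_0;\omega^*,\tilde c)\le I(z_0;\omega^*,y^*)\le\frac{I(z_0,\dots,z_n;\omega^*,y^*)}{n+1}\le\frac{\ell^*\ln2}{n+1}\le\frac\gamma4 .$$
The first inequality is data processing. For the second, independence of the $z_j$ gives
$$\sum_{j=0}^n I(z_j;\omega^*,y^*)\le I(z_0,\dots,z_n;\omega^*,y^*),$$
and the summands are equal because $c^*$ is symmetric in the $z_j$. The third holds because $\omega^*$ is independent of $(z_0,\dots,z_n)$ and $y^*$ takes at most $2^{\ell^*}$ values.

By (1), $\mathbb P(E)\le\gamma/4+\gamma/6$. So with probability at least $1-\gamma/2$, the seed $\omega^*$ errs on neither pair. In that case,
$$d(z_0,\mathcal L_0)\le d(\tilde c,z_0)\le\mathsf{est}^*_{\omega^*}(y^*,z_0)+\varepsilon\le d(c^*,z_0)+2\varepsilon\le\mathrm{rad}(S)+2\varepsilon=\rho+4\varepsilon .$$
Averaging over $(\omega,y)$ gives the same bound unconditionally.

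**Step 3: a fixed library.** The library $\mathcal L_0$ depends on the certifier's seed. To remove this dependence, let $t=\lceil2/\gamma\rceil$. Draw $\mathcal L_1,\dots,\mathcal L_t$ from the law of $\mathcal L_0$, independently of each other and of everything else. Let $\mathcal L$ be their union, so that $|\mathcal L|\le N'$.

Given $z_0$, the distances $d(z_0,\mathcal L_i)$ for $0\le i\le t$ are independent and identically distributed. The one with $i=0$ is strictly smallest with probability at most $1/(t+1)\le\gamma/2$. Together with Step 2, this gives
$$\Pr[d(z_0,\mathcal L)>\rho+4\varepsilon]\le\gamma .$$
Since $\mathcal L$ is independent of $(z_0,\rho)$, some fixed value of $\mathcal L$ satisfies the same bound. ∎

## Appendix C. Proof of Theorem 6.6

For $c\in\mathcal C$, let $M_c^\to$ and $M_c^\gets$ be the functions of the path $(s_0,\dots,s_T)$ that Lemma 6.2 associates with $F_c(s)=\lambda\,d(f(s),c)$. As in Theorem 6.1, the certificate is correct unless $\mathcal E(F_c)\ge e^h$ for some $c$. The inequality $\mathcal E(F_c)\le\sqrt{M_c^\to M_c^\gets}$ holds on every path. So failure requires one of the events
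$$E^\to=\{\exists c:\ M_c^\to\ge e^h\},\qquad E^\gets=\{\exists c:\ M_c^\gets\ge e^h\}.$$

The bound $\mathbb E[M_c^\to\mid s_0]\le2$ holds whatever the law of $s_0$. Hence $\Pr[E^\to]\le2Ne^{-h}=\kappa/6$.

For the other event, let $\nu_j$ be the law of the state after $jT$ steps. Let $\mathbb P_j$ be the law of the tested path given $j$. Its density with respect to the stationary path law is $\nu_j(s_0)/\pi(s_0)$.

Let $\mathbb Q_j$ be the path law with density $\nu_{j+1}(s_T)/\pi(s_T)$. Given $s_T$, it agrees with the stationary law, so $\mathbb Q_j(E^\gets)\le2Ne^{-h}=\kappa/6$.

Under $\mathbb P_j$, the endpoints have laws $\nu_j$ and $\nu_{j+1}$. Therefore
$$\mathrm{KL}(\mathbb P_j\|\mathbb Q_j)=\mathrm{KL}(\nu_j\|\pi)-\mathrm{KL}(\nu_{j+1}\|\pi).$$
The sum over $j$ telescopes and is at most $\mathrm{KL}(\nu_0\|\pi)\le K$. Applying (1) and averaging over the $\lceil2K/\kappa\rceil$ values of $j$ gives
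$$\Pr[E^\gets]\le\kappa/2+\kappa/3 .$$
Adding $\Pr[E^\to]\le\kappa/6$ completes the proof. ∎
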